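# Accuracy of Pairwise Correct Algebras over Estimation Algorithms in Problems with Nonoverlapping Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regular recognition problems with $l$ nonoverlapping classes are considered, with unit weights and normalizations and with the maximum decision rule. A closure of the model of estimation algorithms is called $r$-correct if the estimates for any $r$ classes can be prescribed arbitrarily. For $2\le r\le l$, the accuracy on the test sample guaranteed by an $r$-correct linear closure is shown to lie between $r/l$ and $C(r/l)\log_2^2(2l/r)$. For $r=2$, it is also at least of order $(\log\log l)/l$. For closures of degree $k$, the least size of a test sample for which 2-correctness does not imply correctness is found: it is $3(2^k-1)$ for $l=3$ and $3\cdot2^{k-1}$ for $l\ge4$. For every fixed $k\ge1$ and $l\ge3$, deciding whether all classifications can be obtained is coNP-complete.

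**Key words:** algebraic approach, estimation algorithms, nonoverlapping classes, correctness, accuracy, computational complexity.

## INTRODUCTION

In Zhuravlev's algebraic approach [1], a closure of the model of estimation algorithms (EAs) is correct if it produces every matrix of estimates on the test sample. These closures were described by D'yakonov [2, 3]. For nonoverlapping classes, Maksimov [4] proposed a correctness criterion that examines the classes two at a time. His condition turns out to be necessary but not sufficient. It holds exactly when every classification that uses at most two of the classes can be obtained.

This suggests the question studied here. *If a closure solves every problem involving two classes, or $r$ classes, how well must it solve a problem involving all $l$ classes?* Accuracy $r/l$ is immediate, since the other classes can be ignored. The main result is that, for the linear closure, this is the answer up to a squared logarithm. We also find the exact range of sample sizes in which the pairwise criterion is valid, and we prove that realizability of all classifications has no polynomial-time criterion unless P = NP.

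The effect of the decision rule on correctness was investigated in [5, 6], where the aim is to obtain all classifications exactly. Error bounds for reductions of multiclass problems to binary ones were obtained in [7] for binary families whose dimension is small relative to the number of classes. Here, in contrast, every binary problem is solved without error. We know of no earlier accuracy estimates under this assumption.

## 1. STATEMENT OF THE PROBLEM AND DUAL DESCRIPTION OF THE CLOSURES

Let $X$ be the test sample, $|X|=q$, and let $K_1,\dots,K_l$, $l\ge2$, be nonoverlapping classes, each containing a training object. A training object splits $X$ into blocks of objects that have the same vector of distances to it. The indicator vectors of the blocks are the columns of a binary matrix $\Theta$. The columns that come from the training objects of $K_j$ form the *representation* $\Theta^{K_j}$. A problem is *regular* if the training and test samples are disjoint and the rows of $\Theta$ are distinct. Only regular problems are considered, and all weights and normalizations equal unity.

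Vectors and matrices are multiplied elementwise, and the product of subspaces is the span of the products of their elements. Let $V_j\subseteq\mathbb Q^X$ be the span of $\Theta^{K_j}$. It contains the vector $\mathbf 1$. Put $V=V_1+\dots+V_l$, let $V^0$ be the space of constants, and, for a given degree $k\ge1$, set
$$W_j=V_jV^{k-1},\qquad N_j=W_j^\perp .$$

We use the following description of the algebraic closure $U^k$ of degree $k$ (see [2] and [4, Theorems 3 and 6]). Its $q\times l$ estimate matrices are the linear combinations of products of at most $k$ matrices of the form $\theta\otimes e_j$ or $\theta\otimes(\mathbf 1-e_j)$, where $\theta\in\Theta^{K_j}$. The closure $U^1$ is called *linear*.

**Definition 1.** The closure $U^k$ is *$r$-correct* if any $r$ columns of the estimate matrix can be prescribed arbitrarily. It is *correct* if it is $l$-correct.

**Definition 2.** A *classification* is a map $c:X\to\{1,\dots,l\}$. A matrix $\Gamma$ classifies $x$ correctly if $\Gamma_{x,c(x)}>\Gamma_{xj}$ for all $j\ne c(x)$. Its *accuracy* is the fraction of such objects. The closure *realizes* $c$ if it contains a matrix of accuracy 1.

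The next three lemmas are elementary. The first is a form of D'yakonov's realization theorem [4, Theorem 11].

**Lemma 1.** *Let each class be given a nonempty finite list of binary vectors on $X$, and let these vectors together separate the points of $X$. Then there is a regular problem in which $V_j$ is spanned by $\mathbf 1$ and the $j$th list.*

**Proof.** Use one feature and one training object for each listed vector $\theta$. Let the distance from this object to $x\in X$ be $1+\theta(x)$, and let all other distances between distinct objects be 1. These distances form a metric, and the object contributes the nonzero vectors among $\theta$ and $\mathbf 1-\theta$. ∎

**Lemma 2.** *The closure $U^k$ consists of the matrices with columns $w+w_1,\dots,w+w_l$, where $w\in V^k$ and $w_j\in W_j$. For $2\le r\le l$, it is $r$-correct if and only if the sum of any $r$ of the spaces $N_j$ is direct.*

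**Proof.** The generators $\theta\otimes(\mathbf 1-e_j)$ may be replaced by $\theta\otimes\mathbf 1$. A nonzero product of generators is then $u\otimes\mathbf 1$ or $u\otimes e_j$. Here $u$ is a product of at most $k$ columns, and in the second case one of them belongs to $\Theta^{K_j}$. All such matrices occur, which proves the first assertion.

A functional $(y_j)_{j\in J}$ on the columns with indices in $J$ therefore vanishes on $U^k$ if and only if $y_j\in N_j$ and $\sum y_j\perp V^k$. Every relation $\sum y_j=0$ gives such a functional. Conversely, if the sums are direct, then $V^k\supseteq W_1+W_2=\mathbb Q^X$. Every such functional is then a relation, and hence is zero. ∎

In particular, 2-correctness is the condition
$$W_i+W_j=\mathbb Q^X\quad\text{for all } i\ne j. \tag{1}$$
This is the rank condition of [4, Theorems 4 and 10].

**Definition 3.** An *obstruction* is a nonzero matrix with columns $y_j\in N_j$ such that $\sum_jy_j=0$ and each row has at most one positive entry.

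**Lemma 3.** *The closure realizes all classifications if and only if there is no obstruction. An $r$-correct closure realizes every classification with at most $r$ values, and for $r=2$ the converse holds.*

**Proof.** By Gordan's theorem, $c$ is not realized if and only if a nontrivial nonnegative combination of the functionals $\Gamma_{x,c(x)}-\Gamma_{xj}$ vanishes on $U^k$. These combinations are the nonzero matrices with zero row sums whose positive entries lie in the positions $(x,c(x))$. This proves the first assertion.

To realize a classification with at most $r$ values, prescribe the corresponding columns and subtract a large constant from the others. Finally, a nonzero $y\in N_i\cap N_j$ gives an obstruction with the columns $y$ and $-y$, which excludes a classification with values in $\{i,j\}$. ∎

**Example 1.** Let $k=1$, $q=l=3$, and $V_j=\operatorname{span}(\mathbf 1,e_j)$. Condition (1) holds, but the classification $c(1)=3$, $c(2)=1$, $c(3)=2$ would require
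$$w_1(2)>w_3(2)=w_3(1)>w_2(1)=w_2(3)>w_1(3)=w_1(2).$$
Thus the sufficiency assertions of Theorems 4 and 10 in [4] fail. The inclusion (14) used there does not follow from the rank condition.

**Remark 1.** Breaking ties by a fixed order of the classes changes none of the results, because small constants can be added to the columns. Under (1), an arbitrary vector can be added to all the columns simultaneously. The maximum rule then has the same best accuracy as the threshold rule that requires a positive estimate for the true class and negative estimates for the others.

## 2. UPPER ESTIMATE OF THE ACCURACY OF THE LINEAR CLOSURE

**Theorem 1.** *For any $2\le r\le l$, there exist a regular problem with $l$ classes and a classification of its test sample into $l$ equal parts such that $U^1$ is $r$-correct and every matrix in $U^1$ has accuracy at most*
$$C\,\frac rl\,\log_2^2\frac{2l}{r},\qquad C=26000 .$$

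The constant has not been optimized. In the construction, the estimate for a class is constant on the objects of that class within each of several copies of a base sample. The other objects are placed in cells of geometrically decreasing sizes. On a cell there are enough functions to ensure $r$-correctness, but too few to stay below that constant on a large set.

We need two facts. First, a subspace of $\mathbb R^m$ of dimension at most $\Delta$ meets at most
$$\sum_{i\le\Delta}\binom mi\le 2^\Delta\sum_{i=0}^m\binom mi2^{-i}=2^\Delta(3/2)^m \tag{2}$$
open orthants; the first bound follows from the Schläfli–Cover count [8]. The second fact is the following.

**Lemma 4.** *Given at most $2^l$ subsets of a finite set, each of size at most an integer $\Delta$, there are $\Delta+l$ binary vectors whose restrictions to each given subset $Q$ span $\mathbb Q^Q$.*

**Proof.** Choose the vectors at random. A given nonzero element of $\mathbb F_2^Q$ is orthogonal to all their restrictions with probability $2^{-\Delta-l}$. There are fewer than $2^{\Delta+l}$ such elements over all $Q$. Hence some choice has full rank modulo 2 on every $Q$, and therefore full rank over $\mathbb Q$. ∎

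**Proof of Theorem 1.** Put $H=\lceil\log_2(2l/r)\rceil$ and $d=16\lceil\ln l\rceil$. For $1\le a\le H$, put
$$\beta_a=\frac{2^{-a}}{48rd},\qquad s_a=48\,r2^a,\qquad p_a=3200\,ar2^a .$$
Let $P$ be the disjoint union of parts $P_1,\dots,P_l$ of size $n$, where $n$ is a sufficiently large multiple of $2^H$. The proof has five steps.

**Step 1. The cells.** Class $j$ has disjoint cells $G(j,a,\tau)\subseteq P\setminus P_j$, indexed by a *level* $a\le H$ and a *direction* $\tau\le d$. Independently for all $j$ and $x\notin P_j$, put $x$ into $G(j,a,\tau)$ with probability $\beta_a$. With the remaining probability, declare $x$ to be *$j$-free*.

Let $G_a(h)$ be the union of the cells of class $h$ of level at least $a$. A point lies in it with probability less than $2^{-a}/(24r)$. By the law of large numbers, with probability tending to 1 as $n\to\infty$, every cell $G=G(j,a,\tau)$ satisfies
$$|G\cap P_i|\le2\beta_an,\qquad |G\cap P_i\cap G_a(h)|\le\frac{2^{-a}\beta_an}{16r} \tag{3}$$
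for all $i$ and all $h\ne j$.

Suppose that (3) holds. Let $J$ range over the sets of $r-1$ classes other than $j$. For large $n$, Lemma 4 provides the following binary vectors:

- at most $2r\beta_an$ vectors supported on $G$ that span all functions on each set $G\cap\bigcup_{h\in J}P_h$;
- for each $i$, at most $2^{-a}\beta_an/12$ vectors supported on $G\cap P_i$ that span all functions on each set $G\cap P_i\cap\bigcup_{h\in J}G_a(h)$.

Let $E(G)\subseteq\mathbb Q^P$ be the span of all these vectors. It has two properties.

(a) For every $J$, the restriction of $E(G)$ to the set
$$Q(G,J)=G\cap\bigcup_{h\in J}\bigl(P_h\cup G_a(h)\bigr)$$
contains all functions. Indeed, vectors of the first kind give the required values on the parts $P_h$, $h\in J$. Vectors of the second kind then correct the values on each remaining part separately.

(b) The restriction of $E(G)$ to a union of $s_a$ parts has dimension at most
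$$2r\beta_an+s_a2^{-a}\beta_an/12=6r\beta_an=2^{-a}n/(8d).$$

If (3) fails, put $E(G)=0$ for all cells, so that (b) always holds.

Now choose independent uniform signs $\sigma_j(x)=\pm1$, independently of the cells and of the spaces $E(G)$. Let $F_j\subseteq\mathbb Q^P$ be spanned by the unit vectors of the $j$-free points and by the spaces $\sigma_jE(G)$ for all cells $G$ of class $j$. Every vector of $F_j$ vanishes on $P_j$.

**Step 2. If (3) holds, the sum of any $r$ of the spaces $F_j^\perp$ is direct.** Consider a relation $\sum y_j=0$ among $r$ classes, with $y_j\perp F_j$. Each $y_j$ vanishes at the $j$-free points.

Suppose that some $y_j$ is nonzero on a cell $G$ of its own class. Choose $j$ and $G$ so that the level $a$ of $G$ is least, and let $J$ be the other $r-1$ classes. If $x\in G$ and $y_j(x)\ne0$, then $y_h(x)\ne0$ for some $h\in J$. Hence $x$ lies in $P_h$ or in a cell of class $h$, whose level is at least $a$ by minimality. Thus the restriction of $y_j$ to $G$ is supported on $Q(G,J)$. It is orthogonal to $\sigma_jE(G)$, so it is zero by (a), a contradiction.

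Therefore each $y_j$ is supported on $P_j$. The parts are disjoint, so all the $y_j$ vanish.

**Step 3. Exclusion of large negative sets.** A *bad configuration* of level $a$ consists of:

- disjoint sets of classes $I$ and $J$ with $|I|=s_a$ and $|J|=p_a$;
- a set $S\subseteq\bigcup_{i\in I}P_i$ with exactly $2^{-a}n$ points in each of these parts;
- for each $j\in J$, a set $D_j$ of $d/4$ directions such that some vector of $F_j$ is negative at every point of
$$S_j=S\cap\bigcup_{\tau\in D_j}G(j,a,\tau).$$

Fix $a$, $I$, $J$, $S$ and the sets $D_j$, and condition on the cells. The restriction of $F_j$ to $S_j$ is $\sigma_j$ times a fixed space. By (b), this space has dimension at most $\Delta=2^{-a}n/32$. By (2), the probability over $\sigma_j$ that the restriction contains a vector with all entries negative is at most $2^\Delta(3/4)^{|S_j|}$. These events are conditionally independent for different $j$.

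Since $|S|=48rn$, the sizes $|S_j|$ are independent binomial variables with mean $2^{-a}n/4$. Hence
$$\mathbb E\bigl[2^\Delta(3/4)^{|S_j|}\bigr]\le\exp\Bigl(\frac{2^{-a}n}{32}-\frac{2^{-a}n}{16}\Bigr)=\exp\Bigl(-\frac{2^{-a}n}{32}\Bigr).$$
The fixed data therefore form a bad configuration with probability at most $e^{-100arn}$. For given $a$ and $I$, the number of sets $S$ is
$$\binom{n}{2^{-a}n}^{s_a}\le(e2^a)^{48rn}\le e^{96arn}.$$
The number of choices of the remaining data does not depend on $n$. Thus, for large $n$, we can fix cells and signs for which (3) holds and no bad configuration exists.

**Step 4. Passage to binary vectors.** The spaces $F_j$ need not be spanned by binary vectors, so Lemma 1 does not yet apply. Take
$$X=\{0,1\}^d\times P,\qquad c(z,x)=i\quad\text{for }x\in P_i .$$
Call $\{z\}\times P$ a *copy*. Let $\chi_{j\tau}$ be the indicator of the points that lie in a cell of class $j$ of direction $\tau$ and have $\sigma_j=-1$. Define the binary vectors
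$$\eta_{j\tau}(z,x)=z_\tau+(1-2z_\tau)\chi_{j\tau}(x).$$
The list of class $j$ consists of:

- the vectors $\eta_{j\tau}$;
- the unit vectors of the points $(z,x)$ with $x$ $j$-free;
- for each $z$, each cell $G=G(j,a,\tau)$ and each binary generator $g$ of $E(G)$, the vector obtained from $\eta_{j\tau}$ by complementing its entries on $\{z\}\times\operatorname{supp}g$.

A vector of the last kind differs from $\eta_{j\tau}$ by $(1-2z_\tau)\sigma_jg$ on the copy $z$ and agrees with it elsewhere. Hence $V_j$ is spanned by $\mathbf 1$, the vectors $\eta_{j\tau}$, and a separate space $F_j$ on each copy.

The restriction of a vector of $N_j$ to any copy lies in $F_j^\perp$. By Step 2, the sum of any $r$ of the spaces $N_j$ is direct. In particular, $V=\mathbb Q^X$, so the lists separate points. Lemmas 1 and 2 now give a regular problem with an $r$-correct linear closure.

**Step 5. The accuracy.** Take any matrix in $U^1$. The common summand $w$ in Lemma 2 does not affect the maximum rule, so we may assume that the columns are $w_j\in V_j$. By Step 4,
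$$w_j(z,x)=b_j(z)+\sum_\tau\gamma_{j\tau}(1-2z_\tau)\chi_{j\tau}(x)+\varphi_{jz}(x),\qquad\varphi_{jz}\in F_j, \tag{4}$$
where the numbers $\gamma_{j\tau}$ do not depend on $z$. For $x\in P_j$, we have $w_j(z,x)=b_j(z)$.

Call $\tau$ *good* for $(j,z)$ if $\gamma_{j\tau}(1-2z_\tau)\ge0$. For uniformly random $z$, the directions are good independently, each with probability at least $1/2$. By Hoeffding's inequality, fewer than $d/4$ of them are good with probability at most $e^{-d/8}\le l^{-2}$. Thus, in all but a fraction $1/l$ of the copies, every class has at least $d/4$ good directions.

Fix such a copy, and let $n_i$ be the number of its correctly classified points in $P_i$. We claim that, for every $a\le H$,
$$|\{i:n_i\ge2^{-a}n\}|<s_a+p_a\le3248\,ar2^a. \tag{5}$$
Otherwise, take $s_a+p_a$ such classes. Let $J$ consist of the $p_a$ of them with the largest $b_j(z)$, and let $I$ be the rest. Form $S$ from $2^{-a}n$ correctly classified points of each $P_i$, $i\in I$. For $j\in J$, let $D_j$ consist of $d/4$ good directions. If $x\in S_j\cap P_i$, then (4) gives
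$$b_j(z)+\varphi_{jz}(x)\le w_j(z,x)<w_i(z,x)=b_i(z)\le b_j(z).$$
Hence $\varphi_{jz}$ is negative on $S_j$, and we have a bad configuration. This proves (5).

Grouping the numbers $n_i$ into dyadic ranges, we obtain
$$\sum_in_i\le l2^{-H}n+\sum_{a=1}^H2^{1-a}n\cdot3248\,ar2^a\le\Bigl(\frac12+6496H^2\Bigr)rn .$$
The exceptional copies add at most $1/l$ to the accuracy, which is therefore at most $6500H^2r/l$. Since $H\le2\log_2(2l/r)$, the theorem is proved. ∎

## 3. LOWER ESTIMATES OF THE ACCURACY

We now show that the logarithmic factor in Theorem 1 cannot be replaced by a constant. The proof combines three known devices: the Caro–Wei random ordering argument (see [9]), a dyadic form of the principal partition of a matroid (see [10]), and the simulation of a decision list by estimates of different magnitudes (cf. [7]).

**Theorem 2.** *Let $k\ge1$ and $2\le r\le l$, and let $U^k$ be $r$-correct. For every classification, $U^k$ contains a matrix of accuracy at least $r/l$. If $l\ge5$, it also contains a matrix of accuracy at least $\dfrac{\ln\log_4l}{44\,l}$.*

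**Proof.** For the first estimate, keep the $r$ most frequent labels, replace the other labels by one of them, and apply Lemma 3.

For the second estimate, let $X_j=c^{-1}(j)$, and let $\operatorname{rk}_jA$ be the dimension of the restriction of $W_j$ to $A\subseteq X$. We say that $A$ *$j$-spans* $x$ if $\operatorname{rk}_j(A\cup\{x\})=\operatorname{rk}_jA$. By (1),
$$|A|\le\operatorname{rk}_iA+\operatorname{rk}_jA\qquad(i\ne j). \tag{6}$$

**Step 1. A decision list.** Give the objects independent uniform times in $[0,1]$, and let $R_t$ be the set of objects with time at most $t$. Let $B_j$ consist of the objects outside $X_j$ that are not $j$-spanned by $X_j$ together with all earlier objects. There is a vector $g_j\in W_j$ equal to 0 on $X_j$ and to 1 on $B_j$. Thus $f_j=\mathbf 1-2g_j\in W_j$ equals $1$ on $X_j$ and $-1$ on $B_j$.

Order the classes at random. If class $j$ is in position $m$, take $M^{l-m}f_j$ as the $j$th column, where $M$ is large. An object $x$ is classified correctly whenever $c(x)$ precedes all the other classes $j$ with $x\notin B_j$. Let $\delta(x)$ be the number of these classes. Then some matrix classifies at least
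$$\mathbb E\sum_{x\in X}\frac1{1+\delta(x)} \tag{7}$$
objects correctly. Moreover,
$$|R_t\cap B_j|=\operatorname{rk}_j(R_t\cup X_j)-\operatorname{rk}_jX_j\ge\operatorname{rk}_jR_t-|X_j|,$$
so that
$$\sum_{x\in R_t}\delta(x)\le q+\sum_j\bigl(|R_t|-\operatorname{rk}_jR_t\bigr). \tag{8}$$

**Step 2. Sets of low rank.** Put $A_{j,0}=X$. Let $A_{j,a+1}$ maximize $|A|-2^{a+1}\operatorname{rk}_jA$ over $A\subseteq A_{j,a}$. Comparison with the empty set gives $\operatorname{rk}_jA_{j,a}\le2^{-a}|A_{j,a}|$. Comparison with larger sets gives
$$|A|\le2^{a+1}\bigl(\operatorname{rk}_j(A\cup A_{j,a+1})-\operatorname{rk}_jA_{j,a+1}\bigr)\quad\text{for }A\subseteq A_{j,a}\setminus A_{j,a+1}. \tag{9}$$

Let $\Sigma_a=\sum_j|A_{j,a}|$. The Cauchy–Schwarz inequality and (6) yield
$$\frac{\Sigma_a^2}{q}\le\sum_{i,j}|A_{i,a}\cap A_{j,a}|\le\Sigma_a+2^{1-a}l\,\Sigma_a .$$
Hence $\Sigma_a\le3\cdot2^{-a}lq$ whenever $2^a\le l$.

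**Step 3. The rank of a random set.** Let $t=2^{-b}$, where $b$ is an integer with $1\le b\le\log_4l$. List the objects of $R_t$ starting with those in $A_{j,b}$, followed by those in the layers $L_a=A_{j,a}\setminus A_{j,a+1}$ for $a=b-1,\dots,0$. The number $|R_t|-\operatorname{rk}_jR_t$ counts the objects that are $j$-spanned by their predecessors.

Such an object $x\in L_a$ is $j$-spanned by $A_{j,a+1}\cup((R_t\cap L_a)\setminus\{x\})$, and this event is independent of the event $x\in R_t$. By (9), the set $A_{j,a+1}\cup(R_t\cap L_a)$ $j$-spans at most $2^{a+1}|R_t\cap L_a|$ objects of $L_a$. The expected contribution of $L_a$ is therefore at most $2^{a+1}t^2|L_a|$. Summing over the layers and the classes gives
$$\sum_j\mathbb E\bigl(|R_t|-\operatorname{rk}_jR_t\bigr)\le t\Sigma_b+\sum_{a<b}2^{a+1}t^2\Sigma_a\le(6b+3)t^2lq .$$
Since $t^2l\ge1$, inequality (8) implies
$$\mathbb E\sum_{x\in R_t}(1+\delta(x))\le(6b+5)t^2lq\le11bt^2lq .$$

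The set $R_t\setminus R_{t/2}$ has expected size $tq/2$. By the Cauchy–Schwarz inequality, its contribution to (7) is at least
$$\frac{(tq/2)^2}{11bt^2lq}=\frac{q}{44bl}.$$
These sets are disjoint for different $b$, and summation over $b$ completes the proof. ∎

Let $\alpha(r,l)$ be the infimum of the best accuracy in $U^1$, taken over all classifications in all regular problems with $l$ classes and an $r$-correct linear closure.

**Corollary 1.** *For $2\le r\le l$,*
$$\frac rl\le\alpha(r,l)\le C\,\frac rl\log_2^2\frac{2l}r .$$
*Thus $\alpha(r,l)$ stays bounded away from zero if and only if $r/l$ does. For every fixed $r$, we have $\alpha(r,l)=l^{-1+o(1)}$ and $l\,\alpha(r,l)\to\infty$ as $l\to\infty$.*

## 4. RANGE OF VALIDITY OF THE PAIRWISE CRITERION

For $l=2$, condition (1) is equivalent to correctness by Lemma 2. For $l\ge3$, we determine the sample size at which this equivalence ends.

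Put $T_0=\mathbb Q^X$ and $T_k=(V^{k-1})^\perp$ for $k\ge1$, so that $N_j\subseteq T_k$. The first bound below is the familiar bound for null designs [11]. The second is an analog of the second generalized weight of a Reed–Muller code [12].

**Lemma 5.** *The support of a subspace $L\subseteq T_k$ contains at least $2^k$ objects if $\dim L=1$, and at least $3\cdot2^{k-1}$ objects if $\dim L=2$.*

**Proof.** We use induction on $k$, the case $k=0$ being clear. For $k\ge1$, the support has at least two objects, so some column $\theta$ is nonconstant on it. Then $\theta L$ and $(\mathbf 1-\theta)L$ are nonzero subspaces of $T_{k-1}$ with disjoint supports.

If both have the dimension of $L$, add the two inductive bounds. Otherwise $\dim L=2$, and one of the two supports carries a nonzero vector of $L$ itself. That support has at least $2^k$ objects, and the other has at least $2^{k-1}$. ∎

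**Theorem 3.** *Let $k\ge1$ and $l\ge3$. Put $q_0=3(2^k-1)$ if $l=3$ and $q_0=3\cdot2^{k-1}$ if $l\ge4$. If $q<q_0$, then (1) is equivalent to the correctness of $U^k$. For every $q\ge q_0$, there is a regular problem in which (1) holds but $U^k$ does not realize some classification.*

**Proof.** *Validity for $q<q_0$.* Suppose that (1) holds and $U^k$ is not correct. By Lemma 2, at least two of the spaces $N_j$ are nonzero. They intersect trivially, so $\dim T_k\ge2$. Lemma 5 gives $q\ge3\cdot2^{k-1}$, which settles the case $l\ge4$.

Let $l=3$, and take a nontrivial relation $y_1+y_2+y_3=0$ with $y_j\in N_j$. By (1), all three vectors are nonzero, and $y_i\notin N_j$ for $i\ne j$.

Regard the columns of $\Theta$ as formal variables, each belonging to one class. A monomial of degree $k$ containing a variable of class $j$ is orthogonal to $y_j$. A monomial of degree $k$ involving two classes is therefore orthogonal to all three vectors.

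For each $j$, fix $i(j)\ne j$. Since $y_{i(j)}\in T_k\setminus N_j$, some monomial of degree $k$ in the variables of class $j$ is not orthogonal to $y_{i(j)}$. Let $u_j$ be the lexicographically greatest such monomial. It is squarefree, because $\theta^2=\theta$ and $y_{i(j)}\perp V^{k-1}$.

For $1\le m\le k-1$, the $3\binom km$ divisors of degree $m$ of $u_1,u_2,u_3$ are linearly independent modulo $V^{m-1}$. Indeed, suppose that a nontrivial combination of them lies in $V^{m-1}$. Choose $j$ such that a divisor of $u_j$ occurs, and let $v$ be the least such divisor. Multiply the combination by $u_j/v$ and take the scalar product with $y_{i(j)}$. The terms from the other classes give zero, and so do the divisors greater than $v$. The term $v$ gives a nonzero number. This is impossible, since the product lies in $V^{k-1}$. Consequently,
$$q=\dim V^{k-1}+\dim T_k\ge1+3(2^k-2)+2=3(2^k-1).$$

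*Sharpness.* In both constructions, $X$ consists of three layers of pairs $(i,u)$, where $i\in\{1,2,3\}$ and $u$ is a binary word. Let $\nu_i$ equal $(-1)^{|u|}$ on layer $i$ and zero elsewhere, where $|u|$ is the number of ones in $u$.

**Case 1.** For $l=3$, let $u$ range over $\{0,1\}^k\setminus\{0\}$. Give class $j$ the $k$ vectors that equal $u_h$ on layer $j$ and zero elsewhere. The nonempty squarefree products within single classes form a basis of $\mathbb Q^X$, and products across classes vanish. The space $W_j$ is spanned by $\mathbf 1$ and all the basis vectors except the products of degree $k$ of the other two classes. The vector $\nu_i$ has sum $-1$ and is orthogonal to every basis vector except the product of degree $k$ of class $i$.

**Case 2.** For $l\ge4$, let $u$ range over $\{0,1\}^{k-1}$. Give class $j\le3$ the indicator of layer $j$. Give every other class all three indicators and all the coordinates $u_h$. Then $N_j=0$ for $j\ge4$, and $T_k=\{\sum a_i\nu_i:\sum a_i=0\}$. For $j\le3$, the space $W_j$ is the sum of $V^{k-1}$ and the space of all vectors supported on layer $j$.

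In both cases, $N_1$, $N_2$ and $N_3$ are the lines spanned by $\nu_2-\nu_3$, $\nu_3-\nu_1$ and $\nu_1-\nu_2$. Hence (1) holds. These three vectors, together with zero columns, form an obstruction.

To increase $q$, add new objects, extend the listed vectors by zero, and put the unit vectors of the new objects into every list. The spaces $N_j$ are merely extended by zero. ∎

## 5. COMPLEXITY OF RECOGNIZING THE REALIZABILITY OF ALL CLASSIFICATIONS

Let a problem be given by the matrix $\Theta$ and the classes of its columns. Bases of the spaces $V^k$ and $W_j$ can be selected among products of columns, one degree at a time. By Lemma 2, correctness can therefore be checked in polynomial time.

For nonoverlapping classes, however, it is enough to obtain all classifications, and we show that this property is hard to check. A related result in [13] concerns the existence of one linearly separable three-class labeling consistent with partial labels. The question here is whether every labeling is attainable.

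**Lemma 6.** *Fix $k\ge1$. Let subspaces $Z_1,\dots,Z_l\subseteq\mathbb Q^\Pi$ be given by homogeneous equations with coefficients $0,\pm1$, and let every index $p\in\Pi$ occur in some equation. Then one can construct in polynomial time a regular problem, a partition $X=\bigcup_pX_p$, and vectors $\mu_p$ such that*
$$N_j=\Bigl\{\sum_pa_p\mu_p:\ a\in Z_j\Bigr\}.$$
*Here $\mu_p\in T_k$ equals $\pm1$ on $X_p$, takes both signs, and vanishes outside $X_p$.*

**Proof.** Suppose that $p$ occurs in the equations $E_1,\dots,E_m$, where equations of different classes are counted separately. Consider the chain of cubes
$$C_t=\{1\}^{k(t-1)}\times\{0,1\}^k\times\{0\}^{k(m-t)},\qquad t=1,\dots,m .$$
Consecutive cubes share one point, and the others are disjoint. Let $X_p$ be their union with the $m-1$ shared points removed.

Every function on the full chain is a sum of functions of single blocks of $k$ coordinates. The polynomials of degree less than $k$ therefore have codimension at most $m$ there. Their orthogonal complement is spanned by the $m$ alternating vectors of the cubes $C_t$. Requiring a combination of these vectors to vanish at the shared points determines it up to a factor, with all coefficients of equal absolute value. Let $\mu_p$ be this combination with coefficients $\pm1$.

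The vector $\mu_p$ is nonzero and has sum zero, so it takes both signs. It is orthogonal to every monomial of degree at most $k$ except the products of the $k$ coordinates of one block. On those it takes the values $\pm1$. By complementing the first coordinate of block $t$ if necessary, make this value equal to the coefficient of $a_p$ in $E_t$.

Put the indicator of every $X_p$ into every list. For each equation $E$ of $Z_j$ and each $h\le k$, put a vector $\theta_{E,h}$ into list $j$. On $X_p$, it is the $h$th coordinate of the block belonging to $E$, or zero if $p$ does not occur in $E$. These lists separate points.

The space $W_j$ contains every polynomial of degree less than $k$ on a single $X_p$, extended by zero. Hence each $y\in N_j$ has the form $\sum a_p\mu_p$. Such a vector is orthogonal to all products of at most $k$ listed vectors except possibly the products $\theta_{E,1}\cdots\theta_{E,k}$. Its scalar product with this last vector is the left-hand side of $E$ at $a$. The lemma follows. ∎

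**Theorem 4.** *For every fixed $k\ge1$ and $l\ge3$, deciding whether $U^k$ realizes all classifications is coNP-complete. This remains true for problems that satisfy (1).*

**Proof.** A classification that is not realized serves as a certificate, since it can be checked by linear programming.

For hardness, we use the NP-complete problem of choosing values $u_1,\dots,u_n\in\{0,1\}$ so that each of the given triples contains exactly one 1 [14]. Introduce rational unknowns $z=(s,u_1,\dots,u_n,v_1,\dots,v_n)$ subject to
$$u_i+v_i=s\ \text{ for all }i,\qquad u_f+u_g+u_h=s\ \text{ for each given triple }\{f,g,h\}. \tag{10}$$
Let $Y(z)$ be the three-column matrix with the following rows:

- $(\xi,-\xi,0)$ and $(\xi,0,-\xi)$ for each coordinate $\xi$ of $z$;
- $(u_i,v_i,-u_i-v_i)$ and $(u_i,-v_i,v_i-u_i)$ for each $i$.

For $j\le3$, let $Z_j$ consist of the $j$th columns of $Y(z)$, where $z$ satisfies (10). For $j>3$, put $Z_j=0$. Each column displays every coordinate of $z$ up to sign. These spaces are therefore given by equations with coefficients $0,\pm1$, and every row index occurs in one of them. Apply Lemma 6.

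Suppose that vectors of $Z_1,Z_2,Z_3$ have sum zero. The rows of the first kind force them to be the columns of one matrix $Y(z)$. If one of these columns vanishes, then $z=0$. Hence (1) holds.

Since each $\mu_p$ takes both signs, an obstruction corresponds to a nonzero solution of (10) for which every row of both $Y(z)$ and $-Y(z)$ has at most one positive entry. For rows with sum zero, this means that every row has a zero entry, that is,
$$u_iv_i(u_i+v_i)=u_iv_i(u_i-v_i)=0\quad\text{for all }i.$$
These equalities are equivalent to $u_iv_i=0$, and hence to $u_i\in\{0,s\}$. Since $z\ne0$, we have $s\ne0$. Thus an obstruction exists if and only if the original instance has a solution. Lemma 3 completes the proof. ∎

**Corollary 2.** *Let $k_0$ be the least $k\ge1$ with $V^k=\mathbb Q^X$. The least degree at which all classifications are realized is $k_0$ or $k_0+1$. For every fixed $l\ge3$, deciding whether it equals $k_0$ is coNP-complete.*

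**Proof.** By Lemma 3, realizing all classifications in degree $k$ requires (1), and hence $V^k=\mathbb Q^X$. In degree $k_0+1$, every $W_j$ equals $\mathbb Q^X$. The problems constructed in Theorem 4 satisfy (1) and have $T_k\ne0$, so $k_0=k$ for them. Membership in coNP follows as before, because $k_0$ can be computed in polynomial time. ∎

## 6. CONCLUSIONS

The pairwise rank condition characterizes the realizability of all classifications with at most two labels. It implies correctness in every regular problem precisely when $l=2$ or $q<q_0$. For the linear closure and large $l$, the accuracy it guarantees exceeds that of a constant classifier by an unbounded factor of at most $O(\log^2l)$. Checking $r$ classes at a time guarantees a fixed positive accuracy only if $r$ is proportional to $l$.

Two questions remain open. The exact order of $l\,\alpha(2,l)$, which lies between $\log\log l$ and $\log^2l$, has not been determined. Also, Theorem 1 is proved only for the linear closure, whereas Theorems 2–4 hold in every degree. We do not know whether a 2-correct closure of degree $k\ge2$ guarantees a substantially higher accuracy.

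## REFERENCES

1. Yu. I. Zhuravlev, "An Algebraic Approach to Recognition and Classification Problems," in *Problems of Cybernetics*, issue 33 (Nauka, Moscow, 1978), pp. 5–68.
2. A. G. D'yakonov, *Algebras over Estimation Algorithms* (Mosk. Gos. Univ., Moscow, 2006) [in Russian].
3. A. G. D'yakonov, "Theory of Equivalence Systems for the Description of Algebraic Closures in a Generalized Model for the Computation of Estimates," Comput. Math. Math. Phys. **50**, 369–381 (2010); Part II, **51**, 490–504 (2011).
4. Yu. V. Maksimov, "Correct Algebras over Estimation Algorithms in the Set of Regular Recognition Problems with Nonoverlapping Classes," Comput. Math. Math. Phys. **49**, 1264–1275 (2009).
5. A. G. D'yakonov, "An Algebra over Estimation Algorithms: Monotone Decision Rules," Comput. Math. Math. Phys. **45**, 1822–1832 (2005).
6. A. G. D'yakonov and A. M. Golovina, "Completeness Criteria for a Linear Model of Classification Algorithms with Respect to Families of Decision Rules," Dokl. Math. **101**, 57–59 (2020).
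7. A. Daniely, S. Sabato, and S. Shalev-Shwartz, "Multiclass Learning Approaches: A Theoretical Comparison with Implications," arXiv:1205.6432 (2012).
8. T. M. Cover, "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition," IEEE Trans. Electron. Comput. **EC-14**, 326–334 (1965).
9. N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. (Wiley, Hoboken, 2016).
10. S. Fujishige, "Theory of Principal Partitions Revisited," in *Research Trends in Combinatorial Optimization* (Springer, Berlin, 2009), pp. 127–162.
11. P. Frankl and J. Pach, "On the Number of Sets in a Null $t$-Design," Eur. J. Combin. **4**, 21–23 (1983).
12. V. K. Wei, "Generalized Hamming Weights for Linear Codes," IEEE Trans. Inform. Theory **37**, 1412–1418 (1991).
13. A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang, "Bandit Multiclass Linear Classification: Efficient Algorithms for the Separable Case," arXiv:1902.02244 (2019).
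14. T. J. Schaefer, "The Complexity of Satisfiability Problems," in *Proc. 10th ACM Symposium on Theory of Computing* (1978), pp. 216–226.
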